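\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Qo}{Q^{\circ}}
\newcommand{\qo}{q^{\circ}}
\newcommand{\Yo}{Y^{\circ}}
\newcommand{\eps}{\varepsilon}

\title{Convergent Critics for Dynamic Expectile and CVaR\\ without Bellman Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
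With function approximation, the usual critic for dynamic expectile can diverge even when the data are on-policy and the true value function is representable. We construct model-free critics for dynamic expectile and conditional value-at-risk (CVaR) that work at every risk-averse level and every discount factor, for both evaluation and control. We assume bounded rewards, finitely many actions, and $T$ independent transitions from a distribution that covers its own successors up to a constant. The function class need not be closed under the Bellman operator. The $L^p$ error is at most a constant times the best approximation error in the class, plus a statistical term. Here $p\ge2$ exceeds an explicit threshold $p^*$, and for CVaR the approximation error includes that of the value-at-risk. For a finite class $\cF$, the statistical term is $O((\log|\cF|/T)^{1/p})$, and when $p^*\ge2$ no method has a worst-case exponent better than $1/p^*$. For linear classes and even $p$, we obtain the exponent $1/p$ in polynomial time when $p$, the risk level, the discount factor and the coverage constant are fixed. For CVaR, this last result also needs fixed upper and lower density bounds.
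\end{abstract}

\section{Introduction}
Dynamic risk measures evaluate a policy by applying a risk measure at each step, so their value functions satisfy a Bellman equation~\citep{ruszczynski2010}. For expectile and conditional value-at-risk (CVaR), this equation can be solved from single transitions by stochastic approximation. \citet{luo2026} build an off-policy actor-critic on such updates. They prove convergence of the tabular critics and run the algorithm with neural networks.

Going from tables to function approximation is harder here than in risk-neutral reinforcement learning (RL), for two reasons. 1) The dynamic risk of a policy is not the mean of the observed return, so regression on Monte Carlo returns is unavailable. 2) The risk measure implicitly reweights the transitions, so temporal-difference (TD) learning behaves like an off-policy method even on on-policy data. The guarantees known to us therefore assume that risk aversion is weak relative to discounting~\citep{tamar2014,tamar2015,kose2021}, or that the learner can represent much more than the target function, such as the transition kernel~\citep{chen2024} or the Bellman backups of all its iterates (Bellman completeness). This leaves open a basic question. \emph{If a class approximates the dynamic-risk value function, and nothing more is known about it, can that function be learned efficiently from ordinary transitions?}

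We give a positive answer at every risk-averse level and discount factor, for bounded rewards, finitely many actions, and independent transitions satisfying a one-step coverage condition. The idea is to let each candidate function bet on the TD error, with a stake equal to a signed power of its disagreement with the critic. We show that a good candidate gains on average whenever the critic is inaccurate. The critic is then chosen, outside the class, so that no candidate can gain much. This gives three results, where $p\ge2$ is any exponent above an explicit threshold $p^*$.

\begin{enumerate}
\item For a finite class $\cF$, the $L^p$ error after $T$ transitions is at most a constant times the best approximation error, plus $O((\log|\cF|/T)^{1/p})$ (Theorem~\ref{thm:finite}). This holds for policy evaluation and for the optimal value function. For CVaR, the class must approximate the value-at-risk as well.
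\item For a linear class and even $p$, a bound with the same exponent is attained in time polynomial in the dimension (Theorem~\ref{thm:linear}). The degree of the polynomial depends on $p$. For CVaR it also depends on the other problem constants, including those of a density condition.
\item When $p^*\geq 2$, the exponent $1/p^*$ cannot be improved for finite classes, even for the $L^1$ error (Theorem~\ref{thm:lower}).
\end{enumerate}

The mean is an expectile. So the second result also gives a polynomial-time off-policy method for risk-neutral control when only $Q^*$ is assumed linear, for fixed discount factor and coverage constant.

\section{Preliminary}
\subsection{Expectile and CVaR}
Write $(x)_+=\max(x,0)$ and $(x)_-=\min(x,0)$. For $\alpha\in(0,1/2]$, the $\alpha$-expectile of a bounded random return $Y$ is the unique number $\rho(Y)$ with
\begin{equation}\label{eq:expectile}
\E[u(Y-\rho(Y))]=0,\qquad u(x):=\alpha(x)_++(1-\alpha)(x)_-.
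\end{equation}
Every difference quotient of $u$ lies in $[\alpha,1-\alpha]$. For $\alpha\in(0,1)$, the left-tail CVaR is~\citep{rockafellar2000}
\begin{equation}\label{eq:cvar}
\rho(Y)=\max_{z\in\R}\E[J(z,Y)],\qquad J(z,y):=z-\tfrac1\alpha(z-y)_+.
\end{equation}
The maximum is attained at the $\alpha$-value-at-risk (VaR) of $Y$. Throughout, $\rho$ is one of these two coherent risk measures.

\subsection{Dynamic Risk with Function Approximation}
Consider a Markov decision process (MDP) with a standard Borel state space $\cS$, an action space $\cA$ and a discount factor $\gamma\in(0,1)$. All functions below are bounded and measurable. We treat two tasks together. For $f:\cS\times\cA\to\R$, put
\[
V_f(s):=\sum_a\pi(a|s)f(s,a)\quad\text{(evaluation of a policy $\pi$)},\qquad V_f(s):=\max_af(s,a)\quad\text{(control)}.
\]
The operator $\cT f(s,a):=\rho\big(r+\gamma V_f(s')\,|\,s,a\big)$ is a sup-norm contraction. Its fixed point $\Qo$ is $Q^\pi$ in evaluation and $Q^*$ in control. Let $\Yo:=r+\gamma V_{\Qo}(s')$. For CVaR, let $\qo(s,a)$ be the $\alpha$-VaR of $\Yo$ given $(s,a)$.

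\begin{assumption}\label{ass:data}
1) $\cA$ is finite and rewards lie in $[0,1-\gamma]$. 2) The learner receives $T$ independent transitions $(s,a,r,s')$ with $(s,a)\sim d$. 3) Let $d'$ be the law of $s'$. For a known $\nu\ge1$ and every action $a$,
\[
d'(\mathrm ds)\,\pi(a|s)\le\nu\,d(\mathrm ds,a)\quad\text{(evaluation)},\qquad d'(\mathrm ds)\le\nu\,d(\mathrm ds,a)\quad\text{(control)}.
\]
\end{assumption}

The reward scaling puts $\Qo$, $\qo$ and $\Yo$ in $[0,1]$. If $d$ is a stationary distribution of a behavior policy $b$, then 3) holds with $\nu=\sup\pi/b$ in evaluation and $\nu=\sup 1/b$ in control, whatever the dynamics. On-policy stationary data have $\nu=1$.

For functions of a transition, $\|\cdot\|_p$ denotes the $L^p$ norm under the sampling law. Jensen's inequality in evaluation, and bounding a maximum by a sum in control, give
\begin{equation}\label{eq:cover}
\|V_f(s')-V_{f'}(s')\|_p\le\nu^{1/p}\|f-f'\|_p .
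\end{equation}
For $p>1$, let $p':=p/(p-1)$ and define
\[
C_p:=\max_{0\le t\le1}\frac{\big((1-t)\alpha^{p'}+t(1-\alpha)^{p'}\big)^{1/p'}}{(1-t)\alpha+t(1-\alpha)}\quad\text{(expectile)},\qquad C_p:=\alpha^{-1/p}\quad\text{(CVaR)},
\]
\begin{equation}\label{eq:Gamma}
\Gamma_p:=\gamma\,\nu^{1/p}C_p,\qquad p^*:=\inf\{p>1:\Gamma_p<1\}.
\end{equation}
Appendix~\ref{app:Cp} shows that $\cT$ is $\Gamma_p$-Lipschitz in $\|\cdot\|_p$, that $\Gamma_p$ is nonincreasing in $p$, and that $1\le C_p\le\alpha^{-1/p}$. Hence $p^*$ is always finite, and any $p>1$ with $\gamma^p\nu<\alpha$ has $\Gamma_p<1$. For the expectile, much smaller exponents can suffice. For instance, $\Gamma_4<1$ when $\gamma=0.99$, $\alpha=0.4$ and $\nu=1$.

Contraction in $L^p$ does not by itself yield an algorithm. The classical analysis of linear TD learning composes $\cT$ with a projection~\citep{tsitsiklis1997}, and projections onto subspaces can expand $L^p$ distances when $p\ne2$. The methods below use no such projection.

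\section{Method}
In this section, fix $p\ge2$ with $\Gamma:=\Gamma_p<1$, and put
\[
h(x):=|x|^{p-2}x,\qquad\sigma:=1-1/p.
\]
A \emph{candidate} is a function $f$ for the expectile, and a pair of functions $(f,g)$ for CVaR. Its approximation error is
\[
\eps:=\|f-\Qo\|_p\quad\text{(expectile)},\qquad\eps:=\|f-\Qo\|_p+\|g-\qo\|_p\quad\text{(CVaR)}.
\]

\subsection{Betting against a Critic}\label{sec:bet}
A critic is a function $Q$, accompanied by a function $q$ in the case of CVaR. Its target on a transition $(s,a,r,s')$ is $Y:=r+\gamma V_{[Q]}(s')\in[0,1]$, where $[Q]$ is $Q$ clipped to $[0,1]$. We omit the argument $(s,a)$ and write $x:=f-Q$ for the disagreement between a candidate and the critic.

\textbf{Dynamic Expectile.} The gain of the candidate is
\begin{equation}\label{eq:gain-e}
G:=h(x)R_1,\qquad R_1:=u(Y-Q).
\end{equation}

\textbf{Dynamic CVaR.} The candidate also bets on the quantile residual, using a weight function $\ell\ge0$:
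\begin{equation}\label{eq:gain-c}
G:=h(x)R_1+\ell(x)(g-\sigma x-q)R_2,\qquad R_1:=J(q,Y)-Q,\quad R_2:=1-\tfrac1\alpha\mathbb I\{Y<q\}.
\end{equation}

Up to scaling, $R_1$ and $R_2$ are the increments in the tabular updates of \citet{luo2026}. For finite classes we take $\ell(x)=(h(x))_+$. For linear classes $\ell$ has to be a polynomial, and only that case uses the next assumption.

\begin{assumption}\label{ass:density}
There are known constants $0<m\le M$ such that 1) the reward has a density at most $M$ given $(s,a,s')$, and 2) $|\mathbb P(\Yo\le z\,|\,s,a)-\alpha|\ge m|z-\qo(s,a)|$ for all $(s,a)$ and $z\in[0,1]$.
\end{assumption}

Part 2) holds if the conditional density of $\Yo$ is bounded below on a neighborhood of $\qo$ of fixed radius. Define the constants
\[
(c,\vartheta):=\Big(\alpha(1-\Gamma),\ \frac{2}{\alpha(1-\Gamma)}\Big)\quad\text{(expectile)},\qquad
(c,\vartheta):=\Big(\frac{1-\Gamma}{2p},\ \frac{2p}{\alpha(1-\Gamma)}\Big)\quad\text{(CVaR)}.
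\]
Under Assumption~\ref{ass:density}, let $\tau:=\alpha mc/(8M^2)$.

\begin{lemma}\label{lem:drift}
Let Assumption~\ref{ass:data} hold. Fix a critic and a candidate, and put $X:=\|f-Q\|_p$. Then
\begin{equation}\label{eq:drift}
\E[G]\ \ge\ c\big(X^p-\vartheta\eps X^{p-1}-(\vartheta\eps)^p\big)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] $\rho$ is the expectile and $Q$ takes values in $[0,1]$.
\item[(b)] $\rho$ is CVaR and $\ell(x)=(h(x))_+$.
\item[(c)] $\rho$ is CVaR, Assumption~\ref{ass:density} holds, $q$ takes values in $[0,1]$, and $0\le\ell(x)-(h(x))_+\le\tau|x|^{p-2}$ on the range of $f-Q$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:drift}. The mean gain has a positive part of order $X^p$, and a negative part caused by bootstrapping from an inaccurate critic. The condition $\Gamma<1$ makes the positive part the larger one. The lemma does not require the critic to belong to any class, and both algorithms rely on this freedom.

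\subsection{Learning with a Finite Class}\label{sec:finite}
Let $\cF$ be a finite set of $[0,1]$-valued candidates, indexed by $i$, with initial weights $W_1(i)=1$. At round $t$, the critic is the weighted $L^p$ center of the candidates:
\begin{equation}\label{eq:center}
Q_t(s,a):=\arg\min_{v\in\R}\sum_iW_t(i)\,|f_i(s,a)-v|^p .
\end{equation}
For CVaR, with $x_i:=f_i-Q_t$ and $\ell(x)=(h(x))_+$, also set
\begin{equation}\label{eq:qcenter}
q_t:=\frac{\sum_iW_t(i)\,\ell(x_i)(g_i-\sigma x_i)}{\sum_iW_t(i)\,\ell(x_i)},
\end{equation}
with $q_t:=0$ where the denominator vanishes. Let $G_t(i)$ be the gain of candidate $i$ against this critic on the $t$-th transition. The update is
\begin{equation}\label{eq:prod}
W_{t+1}(i):=W_t(i)\big(1+\eta G_t(i)\big),
\end{equation}
with $\eta=c/2$ for the expectile and $\eta=c\alpha^2/32$ for CVaR. The output $\hat Q$ is $Q_t$ for an independent uniform index $t\in\{1,\dots,T\}$.

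\begin{theorem}\label{thm:finite}
Let Assumption~\ref{ass:data} hold, and let $p\ge2$ satisfy $\Gamma=\Gamma_p<1$. For both risk measures and both tasks, Eqs.~\ref{eq:center}--\ref{eq:prod} give
\[
\big(\E\|\hat Q-\Qo\|_p^p\big)^{1/p}\le\frac{9p}{\alpha(1-\Gamma)}\min_{\cF}\eps+\left(\frac{256\,p^2\log|\cF|}{\alpha^2(1-\Gamma)^2\,T}\right)^{1/p}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}. Eqs.~\ref{eq:center} and \ref{eq:qcenter} make the weighted gains sum to zero on every transition, so the total weight never changes. By Lemma~\ref{lem:drift}, a persistently inaccurate critic would make the weight of the best candidate grow exponentially, which is impossible. The approximation term is measured under the data distribution and involves no Bellman backup of any candidate. An infinite class can be handled by applying the theorem to a finite cover.

\subsection{A Polynomial-Time Algorithm for Linear Classes}\label{sec:linear}
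Let $\phi:\cS\times\cA\to\R^k$ have Euclidean norm at most one, and let $B\ge1$. The class $\cF_B$ consists of the functions $f=\langle\theta,\phi\rangle$ with $|\theta|\le B$ and $\sup|f|\le2$. For CVaR, it consists of pairs $f=\langle\theta,\phi\rangle$, $g=\langle\theta',\phi\rangle$ of such functions. A cover of $\cF_B$ can have exponential size. We avoid it by making the gain a polynomial in the parameters, and hence linear in a tensor power of them. Let $p$ be even.

\textbf{Dynamic Expectile.} Put $n:=p-1$ and $\bar\theta:=(\theta,1)$. If the critic's value at $(s,a)$ is $v$, then
\[
h(x)=\langle\bar\theta^{\otimes n},\Phi_1(s,a,v)\rangle,\qquad\Phi_1(s,a,v):=(\phi(s,a),-v)^{\otimes n}.
\]
The critic will take values in $I:=[0,1]$.

\textbf{Dynamic CVaR.} Let $I:=[1-1/\alpha,1]$, so that $|x|\le2+1/\alpha$. By the Weierstrass theorem, there is a polynomial $\psi$ with $(x)_+\le\psi(x)\le(x)_++\tau$ on this range. Put $\ell(x):=x^{p-2}\psi(x)$, $n:=p-1+\deg\psi$ and $\bar\theta:=(\theta,\theta',1)$. For critic values $(v,q)$, the quantities $1$, $x$ and $g-\sigma x-q$ are linear forms in $\bar\theta$. Expanding $\psi$ and padding each product to degree $n$ with the form $1$ gives tensors $\Phi_1,\Phi_2$ with
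\[
h(x)=\langle\bar\theta^{\otimes n},\Phi_1(s,a,v)\rangle,\qquad\ell(x)(g-\sigma x-q)=\langle\bar\theta^{\otimes n},\Phi_2(s,a,v,q)\rangle .
\]

For a polynomial $P$ on $[v_-,v_+]$, define $\mathrm{Root}(P)$ as follows. Return $v_+$ if $P(v_+)\ge0$. Otherwise, return $v_-$ if $P(v_-)\le0$. Otherwise $P$ changes sign, and we bisect until we find a point with $|P|\le\alpha/(2T)$.

The algorithm starts from $S_0=0$ and $\Sigma_0=\lambda\,\mathrm{Id}$, where $\lambda:=(1+2B^2)^{-n}$. For $t=1,\dots,T$ it performs the following steps. For the expectile, $q_t$ and the second block of each vector are omitted.
\begin{enumerate}
\item Compute $\mu_t=(\mu_{t,1},\mu_{t,2}):=\Sigma_{t-1}^{-1}S_{t-1}$.
\item Define the critic implicitly by
\begin{align*}
Q_t(s,a)&:=\mathrm{Root}\big(v\mapsto\langle\mu_{t,1},\Phi_1(s,a,v)\rangle\big)&&\text{on }I,\\
q_t(s,a)&:=\mathrm{Root}\big(q\mapsto\langle\mu_{t,2},\Phi_2(s,a,Q_t(s,a),q)\rangle\big)&&\text{on }[0,1].
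\end{align*}
\item On the $t$-th transition, compute the residuals of this critic and $z_t:=(R_1\Phi_1,R_2\Phi_2)$, with the tensors evaluated at the critic's values.
\item Set $S_t:=S_{t-1}+z_t$ and $\Sigma_t:=\Sigma_{t-1}+z_tz_t^\top$.
\end{enumerate}
The output $\hat Q$ is again $Q_t$ at an independent uniform index, and is stored through $\mu_t$.

\begin{theorem}\label{thm:linear}
Let Assumption~\ref{ass:data} hold, let $T\ge2$, and let $p$ be an even integer with $\Gamma=\Gamma_p<1$. For CVaR, suppose also that $p\ge4$ and that Assumption~\ref{ass:density} holds. For both tasks, the algorithm satisfies
\[
\big(\E\|\hat Q-\Qo\|_p^p\big)^{1/p}\le\frac{9p}{\alpha(1-\Gamma)}\inf_{\cF_B}\eps+C\left(\frac{k^n\log(BT)}{T}\right)^{1/p},
\]
and uses at most $C\big(k^{2n}+|\cA|k^n\log(BT)\big)$ arithmetic operations per transition. Here $n$ and $C$ depend only on $\alpha,\gamma,\nu,p$, and on $m,M$ for CVaR. For the expectile, $n=p-1$.
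\end{theorem}

The proof is in Appendix~\ref{app:linear}. The vector $\mu_t$ replaces the weights of Sec.~\ref{sec:finite}. It need not be a tensor power, or the moment vector of any distribution. The only nonlinear problem to be solved is one-dimensional root finding.

In control, either theorem yields a policy guarantee through the following bound, proved in Appendix~\ref{app:Cp}.

\begin{proposition}\label{prop:policy}
Let Assumption~\ref{ass:data} hold for control, let $\Gamma=\Gamma_p<1$, and let $\hat\pi$ be greedy for $\hat Q$. Then
\[
\|V^*-V^{\hat\pi}\|_{L^p(d')}\le\frac{2\nu^{1/p}}{1-\Gamma}\,\|\hat Q-Q^*\|_p .
\]
\end{proposition}

\subsection{Related Work}
The residuals we use come from earlier critics. The asymmetric TD error goes back to \citet{mihatsch2002}. \citet{marzban2023} and \citet{coache2023} train neural critics through elicitability, and \citet{luo2026} prove tabular convergence for the updates closest to ours. With linear approximation, \citet{tamar2014,tamar2015} require the discount factor times the largest perturbation density to be below one, which for CVaR reads $\alpha>\gamma$. \citet{kose2021} require the distortion of the transition probabilities to be small relative to discounting. \citet{chen2024} study exploration for iterated CVaR with a class containing the transition kernel. Our approximation term has the form obtained by \citet{tsitsiklis1997} for risk-neutral on-policy TD learning.

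In risk-neutral RL, \citet{munos2007} bounds approximate value iteration in $L^p$ through the errors of the successive backups. \citet{xie2021} learn $Q^*$ without completeness by comparing all pairs of candidates. They require each transition law $P(\cdot|s,a)$ to be dominated by the data distribution, whereas Assumption~\ref{ass:data} concerns only the average $d'$. In return, their exponent does not depend on $\gamma$. \citet{vanderlaan2026} use tournaments for model selection in off-policy evaluation. \citet{foster2022} show that realizability and concentrability do not give a sample complexity polynomial in all parameters. This is consistent with our results, since $p^*$ can grow with $1/(1-\gamma)$.

Choosing a forecast against which a given bettor cannot gain is the defensive forecasting method of \citet{vovk2005}; see also \citet{kakade2004}, and \citet{noarov2023} for calibration of elicitable properties. Eq.~\ref{eq:prod} is the multiplicative update of \citet{cesa2007}, and the update of $\mu_t$ is that of the second-order perceptron~\citep{cesa2005}. Our contribution is a choice of bets for which this form of calibration forces accuracy despite bootstrapping, together with its polynomial representation.

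\section{Hard Instances}
\subsection{Divergence of the Semi-Gradient Critic}
With a linear critic $Q=\langle\theta,\phi\rangle$, the tabular expectile update becomes $\theta\leftarrow\theta+\zeta\,u(r+\gamma V_Q(s')-Q(s,a))\,\phi(s,a)$. Suppose that $\gamma^2>4\alpha(1-\alpha)$, as for $\gamma=0.99$ and $\alpha\le0.4$. Take one action and two states that alternate deterministically, with zero rewards and uniform $d$. Let the scalar features be $1$ and $z:=\gamma/(2\alpha)$. The data are on-policy, and $\Qo=0$ is representable. Since $\gamma z>1$, the mean update direction at any $\theta<0$ is
\[
\frac{|\theta|}2\big[u(1-\gamma z)+z\,u(z-\gamma)\big]=\frac{|\theta|}2\big[1-\alpha-\gamma z+\alpha z^2\big]=\frac{|\theta|}2\Big[1-\alpha-\frac{\gamma^2}{4\alpha}\Big]<0 .
\]
So the mean iteration tends to $-\infty$ from every negative start, whenever the step sizes have infinite sum.

\subsection{A Lower Bound on the Exponent}
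\begin{theorem}\label{thm:lower}
Fix either risk measure, $\alpha$, $\gamma$ and $\nu$, with $\nu\ge2$ in control, and let $1<p<p^*$. There is $c_0>0$ with the following property. For all integers $1\le K\le T$, there are a class of at most $2^K$ candidates and a family of finite two-action MDPs with a common $d$, each satisfying Assumption~\ref{ass:data} and having a candidate with $\eps=0$, such that every estimator has
\[
\E\|\hat Q-\Qo\|_1\ge c_0\,\frac{(K/T)^{1/p}}{\log(2T/K)}
\]
on some member of the family.
\end{theorem}

When $p^*\ge2$, Theorems~\ref{thm:finite} and \ref{thm:lower} identify $1/p^*$ as the minimax exponent of $\log|\cF|/T$ for the $L^1$ error. The proof, in Appendix~\ref{app:lower}, hides a reward at a state that is rarely visited but heavily weighted by the risk measure. \citet{du2023} use a chain with this property for iterated CVaR.

\section{Conclusion and Future Work}
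Under Assumption~\ref{ass:data}, dynamic expectile and CVaR can be learned at every risk-averse level from a finite or linear class that approximates only the target functions. The critics use the usual TD residuals and need no transition perturbation. Stability comes from weighting the residuals by a power of the disagreement and letting the critic leave the class.

\textbf{Limitations and future work.} The data are independent and their coverage is assumed, so exploration is not addressed. The running time for linear classes is exponential in $n$, which can be large when $\gamma$ is close to one. For CVaR, polynomial time is proved only under Assumption~\ref{ass:density}, which the instances of Theorem~\ref{thm:lower} do not satisfy. We have not run experiments. An efficient version for neural networks remains open.

\appendix
\section{Derivations and Proofs}
\subsection{The Constant $C_p$ and Proof of Proposition~\ref{prop:policy}}\label{app:Cp}
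For the expectile, let $w$ be a random variable with values in $[\alpha,1-\alpha]$, on any probability space. Replace it by a variable with the same mean supported on the two endpoints. By convexity, this does not decrease $\E w^{p'}$. Hence
\begin{equation}\label{eq:w}
\|w\|_{p'}\le C_p\,\E w,
\end{equation}
with equality for some $w$ supported on the endpoints. It follows that $C_p\ge1$ and that $C_p$ is nonincreasing in $p$. Also $\E w^{p'}\le\E w$, so $\|w\|_{p'}/\E w\le(\E w)^{-1/p}\le\alpha^{-1/p}$. Since $\nu\ge1$, $\Gamma_p$ is nonincreasing for both risk measures.

Next, $|\rho(Y)-\rho(Y')|\le C_p\|Y-Y'\|_p$ for all bounded $Y,Y'$. For the expectile, subtracting the two instances of Eq.~\ref{eq:expectile} gives $\rho(Y)-\rho(Y')=\E[w(Y-Y')]/\E w$, where $w$ is a difference quotient of $u$. H\"older's inequality and Eq.~\ref{eq:w} then apply. For CVaR, the dual form is $\rho(Y)=\min\{\E[\xi Y]:0\le\xi\le1/\alpha,\ \E\xi=1\}$, and each such $\xi$ has $\|\xi\|_{p'}\le\alpha^{-1/p}$. Applying the bound conditionally on $(s,a)$ and using Eq.~\ref{eq:cover}, we get
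\[
\|\cT f-\cT f'\|_p\le\Gamma_p\|f-f'\|_p .
\]

For the proposition, note that the coverage condition for control implies the one for evaluating any policy. So the evaluation operator $\cT^{\hat\pi}$ is also a $\Gamma$-contraction. As $\cT^{\hat\pi}\hat Q=\cT\hat Q$,
\[
\|\hat Q-Q^{\hat\pi}\|_p\le\frac{\|\hat Q-\cT\hat Q\|_p}{1-\Gamma}\le\frac{1+\Gamma}{1-\Gamma}\|\hat Q-Q^*\|_p .
\]
Now write $V^*(s)-V^{\hat\pi}(s)=\big(\max_aQ^*(s,a)-\max_a\hat Q(s,a)\big)+(\hat Q-Q^{\hat\pi})(s,\hat\pi(s))$ and apply Eq.~\ref{eq:cover} to both terms. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
We use repeatedly that $\gamma\nu^{1/p}\le\Gamma<1$.

\textbf{Case (a).} If $X=0$, then $G=0$ almost surely and the claim holds. Assume $X>0$. Put $y:=V_f(s')-V_Q(s')$ and $\delta_f:=r+\gamma V_f(s')-f$. Then $Y-Q=\delta_f+x-\gamma y$, so
\begin{equation}\label{eq:split}
G=h(x)u(\delta_f)+w\,h(x)(x-\gamma y)
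\end{equation}
for a random variable $w\in[\alpha,1-\alpha]$.

For the first term, Eq.~\ref{eq:expectile} gives $\E[u(\Yo-\Qo)|s,a]=0$, and $h(x)$ depends only on $(s,a)$. Since $u$ is $1$-Lipschitz, H\"older's inequality and Eq.~\ref{eq:cover} give
\[
|\E[h(x)u(\delta_f)]|\le X^{p-1}\|\delta_f-(\Yo-\Qo)\|_p\le(1+\gamma\nu^{1/p})\,\eps X^{p-1}\le2\eps X^{p-1}.
\]

For the second term, let $\E_*$ denote expectation under the probability measure with density $|x|^p/X^p$. Use H\"older's inequality, then Eq.~\ref{eq:w} under this measure together with $\|y\|_p\le\nu^{1/p}X$:
\[
\E[w|x|^{p-1}|y|]\le\big(\E[w^{p'}|x|^p]\big)^{1/p'}\|y\|_p=X^{p-1}\big(\E_*w^{p'}\big)^{1/p'}\|y\|_p\le C_p\nu^{1/p}X^p\,\E_*w .
\]
Since $\E[w\,h(x)x]=X^p\,\E_*w$, the second term of Eq.~\ref{eq:split} has mean at least $(1-\Gamma)X^p\,\E_*w\ge cX^p$. Thus $\E[G]\ge cX^p-2\eps X^{p-1}$. As $c\vartheta=2$, this implies Eq.~\ref{eq:drift}.

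\textbf{Cases (b) and (c).} Put $\bar q:=g-\sigma x$ and $\Delta:=|Y-\Yo|$. Clipping does not increase the distance to $\Qo$, so
\begin{equation}\label{eq:Delta}
\|\Delta\|_p\le\gamma\nu^{1/p}(X+\eps).
\end{equation}
The residual $R_2$ is a supergradient of the concave function $J(\cdot,Y)$ at $q$. Hence $(\bar q-q)R_2\ge J(\bar q,Y)-J(q,Y)$. As $\ell(x)\ge0$, we obtain $G\ge G_1+G_2$, where
\[
G_1:=\begin{cases}h(x)\big(J(\bar q,Y)-Q\big),&x>0,\\ h(x)\big(J(q,Y)-Q\big),&x\le0,\end{cases}\qquad
G_2:=\big(\ell(x)-(h(x))_+\big)\big(J(\bar q,Y)-J(q,Y)\big).
\]

\textbf{First}, we bound $G_1$. Subadditivity of $(\cdot)_+$ gives, for real $z,y,y'$ and $b\ge0$,
\begin{equation}\label{eq:shift}
J(z-b,y')\ge J(z,y)-b-\tfrac1\alpha(|y-y'|-b)_+ .
\end{equation}
Fix $(s,a)$, and let $j(z):=\E[J(z,Y)|s,a]$ and $j^\circ(z):=\E[J(z,\Yo)|s,a]$. The function $j^\circ$ is $(1/\alpha)$-Lipschitz and attains its maximum $\Qo$ at $\qo$. Put
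\[
b:=\sigma|x|,\qquad L:=b+\tfrac1\alpha\E[(\Delta-b)_+|s,a].
\]
If $x>0$, Eq.~\ref{eq:shift} gives $j(\bar q)\ge j^\circ(g)-L\ge\Qo-|g-\qo|/\alpha-L$. If $x\le0$, it gives $j(q)\le j^\circ(q-b)+L\le\Qo+L$. Since $\Qo-Q=x+(\Qo-f)$, in both cases
\[
\E[G_1|s,a]\ge|x|^{p-1}\big(|x|-L-|f-\Qo|-\tfrac1\alpha|g-\qo|\big).
\]
Young's inequality $\Delta|x|^{p-1}\le\Delta^p/p+\sigma|x|^p$ shows that $|x|^{p-1}(\Delta-b)_+\le\Delta^p/p$. Averaging over $(s,a)$, and using H\"older's inequality, Eq.~\ref{eq:Delta} and $\Gamma^p=\gamma^p\nu/\alpha$, we get
\[
\E[G_1]\ge\frac{X^p}{p}-\frac{\|\Delta\|_p^p}{\alpha p}-\frac\eps\alpha X^{p-1}\ge\frac{X^p-\Gamma^p(X+\eps)^p}{p}-\frac\eps\alpha X^{p-1}.
\]
By convexity, $\Gamma^p(X+\eps)^p\le(\Gamma X+\eps)^p\le\Gamma X^p+(1-\Gamma)\big(\eps/(1-\Gamma)\big)^p$. Therefore
\begin{equation}\label{eq:G1}
\E[G_1]\ge2cX^p-2c\Big(\frac{\eps}{1-\Gamma}\Big)^p-\frac\eps\alpha X^{p-1}.
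\end{equation}

\textbf{Second}, we show that
\begin{equation}\label{eq:G2}
\E[G_2]\ge-c(X^p+\eps^p).
\end{equation}
In case (b), $G_2=0$. In case (c), fix $(s,a)$ and put $\bar\Delta:=\E[\Delta|s,a]$. Let $F$ and $F^\circ$ be the conditional distribution functions of $Y$ and $\Yo$. Conditioning on $s'$ and using Assumption~\ref{ass:density}, both are $M$-Lipschitz and $|F-F^\circ|\le M\bar\Delta$. The derivatives of $\alpha j$ and $\alpha j^\circ$ are $\alpha-F$ and $\alpha-F^\circ$, and $F^\circ(\qo)=\alpha$. With $e_1:=|\bar q-\qo|$ and $e_2:=|q-\qo|$, integration gives
\[
\alpha\big(\Qo-j^\circ(\bar q)\big)\le\tfrac M2e_1^2,\qquad\alpha\big(\Qo-j^\circ(q)\big)\ge\tfrac m2e_2^2,
\]
where the second bound uses $q\in[0,1]$. The function $\alpha(j-j^\circ)$ is $M\bar\Delta$-Lipschitz, so
\[
\alpha\big(j(q)-j(\bar q)\big)\le\tfrac M2e_1^2-\tfrac m2e_2^2+M\bar\Delta(e_1+e_2)\le\frac{M^2}{2m}(e_1+\bar\Delta)^2 .
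\]
The last step maximizes over $e_2$ and uses $m\le M$. Now $e_1\le|x|+|g-\qo|$ and Eq.~\ref{eq:Delta} give $\|e_1+\bar\Delta\|_p\le2(X+\eps)$. By H\"older's inequality,
\[
-\E[G_2]\le\frac{\tau M^2}{2\alpha m}\,\E\big[|x|^{p-2}(e_1+\bar\Delta)^2\big]\le\frac{2\tau M^2}{\alpha m}X^{p-2}(X+\eps)^2\le\frac{8\tau M^2}{\alpha m}(X^p+\eps^p).
\]
By the choice of $\tau$, this is Eq.~\ref{eq:G2}.

Adding Eqs.~\ref{eq:G1} and \ref{eq:G2} gives $\E[G]\ge cX^p-(\eps/\alpha)X^{p-1}-3c\big(\eps/(1-\Gamma)\big)^p$. Since $c\vartheta=1/\alpha$ and $\vartheta\ge4/(1-\Gamma)$, Eq.~\ref{eq:drift} follows. \qed

\subsection{From Small Gains to Small Error}
\begin{lemma}\label{lem:master}
Fix a candidate. Suppose that the critic of round $t$ depends only on earlier transitions and satisfies the hypotheses of Lemma~\ref{lem:drift}. Let $G_t$ and $x_t$ be the candidate's gain and disagreement on the $t$-th transition. Suppose that there are constants $\Lambda\ge1$ and $R\ge0$ such that, with $\eta:=c/(2\Lambda)$, almost surely
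\[
G_t^2\le\Lambda|x_t|^p\quad\text{for all }t,\qquad\sum_{t=1}^T\big(\eta G_t-\eta^2G_t^2\big)\le R .
\]
Then
\[
\big(\E\|\hat Q-\Qo\|_p^p\big)^{1/p}\le\frac{9p\,\eps}{\alpha(1-\Gamma)}+\Big(\frac{4\Lambda R}{c^2T}\Big)^{1/p}.
\]
\end{lemma}
\begin{proof}
Let $X_t:=\|f-Q_t\|_p$ and $\bar X:=(T^{-1}\sum_t\E X_t^p)^{1/p}$. Jensen's inequality gives $T^{-1}\sum_t\E X_t^{p-1}\le\bar X^{p-1}$. The $t$-th transition is independent of the earlier ones. So Lemma~\ref{lem:drift} applies conditionally on them, and $\E G_t^2\le\Lambda\E X_t^p$. Hence
\[
c\big(\bar X^p-\vartheta\eps\bar X^{p-1}-(\vartheta\eps)^p\big)\le\frac1T\sum_t\E G_t\le\frac c2\bar X^p+\frac{2\Lambda R}{cT}.
\]
Rearranging, $\bar X^{p-1}(\bar X-2\vartheta\eps)\le2(\vartheta\eps)^p+4\Lambda R/(c^2T)$. If $\bar X\ge2\vartheta\eps$, the left side is at least $(\bar X-2\vartheta\eps)^p$. So in all cases
\[
\bar X\le4\vartheta\eps+\big(4\Lambda R/(c^2T)\big)^{1/p}.
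\]
By Minkowski's inequality, the error of $\hat Q$ is at most $\bar X+\eps$. Finally, $1+4\vartheta\le9p/(\alpha(1-\Gamma))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
The minimizer in Eq.~\ref{eq:center} is unique and lies in $[0,1]$, so $|x_i|\le1$. For the expectile, $|R_1|\le1$ and $|G_t(i)|\le|x_i|^{p-1}$. For CVaR, $g_i-\sigma x_i\in[-1,1]$ whenever $\ell(x_i)>0$, so $q_t\in[-1,1]$. Then $|R_1|\le2/\alpha$ and $|R_2|\le1/\alpha$, which gives $|G_t(i)|\le4|x_i|^{p-1}/\alpha$. Since $2p-2\ge p$, we have $G_t(i)^2\le\Lambda|x_i|^p$, with $\Lambda=1$ for the expectile and $\Lambda=16/\alpha^2$ for CVaR. The step size equals $c/(2\Lambda)$, so $|\eta G_t(i)|\le1/2$ and the weights stay positive.

The first-order condition of Eq.~\ref{eq:center} is $\sum_iW_t(i)h(x_i)=0$. Eq.~\ref{eq:qcenter} gives $\sum_iW_t(i)\ell(x_i)(g_i-\sigma x_i-q_t)=0$. The residuals do not depend on $i$, so $\sum_iW_t(i)G_t(i)=0$. The total weight therefore equals $|\cF|$ at every round. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, every candidate satisfies
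\[
\sum_{t=1}^T\big(\eta G_t(i)-\eta^2G_t(i)^2\big)\le\log W_{T+1}(i)\le\log|\cF| .
\]
Apply Lemma~\ref{lem:master} to the best candidate, using case (a) or (b) of Lemma~\ref{lem:drift}. In both cases $4\Lambda/c^2\le256p^2/(\alpha^2(1-\Gamma)^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
In this proof, $C$ denotes constants with the dependence stated in the theorem. Fix a candidate in $\cF_B$. Let $\mu^\circ:=\bar\theta^{\otimes n}$ for the expectile and $\mu^\circ:=(\bar\theta^{\otimes n},\bar\theta^{\otimes n})$ for CVaR. Then
\[
G_t=\langle\mu^\circ,z_t\rangle,\qquad\lambda|\mu^\circ|^2\le2 .
\]
These vectors have dimension $D\le2(2k+1)^n$. Each of $\Phi_1,\Phi_2$ is a fixed linear combination of $n$-fold tensor products. The factors are affine in $(v,q)$ and have norm bounded independently of $k$. Hence $\Phi_1$, $\Phi_2$ and their derivatives in $(v,q)$ have norm at most $C$ on $I\times[0,1]$.

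\textbf{First}, we bound the gains. For the expectile, $|R_1|\le1$ and $|x_t|\le3$, so $G_t^2\le3^{p-2}|x_t|^p$. For CVaR, $J(q,Y)\in I$ when $q,Y\in[0,1]$, so $|R_1|,|R_2|\le1/\alpha$. Thus $|G_t|\le C|x_t|^{p-2}$. Since $2p-4\ge p$ and $x_t$ is bounded, $G_t^2\le\Lambda|x_t|^p$ for a constant $\Lambda\ge1$. In both cases $|z_t|\le C$.

\textbf{Second}, we show that $\beta_t:=\langle\mu_t,z_t\rangle\le1/T$ almost surely. The residual $R_1$ is nonpositive when $Q_t$ is the right endpoint of $I$, and nonnegative when it is the left endpoint. For CVaR, $R_2=1$ when $q_t=0$. When $q_t=1$, we have $R_2=1-1/\alpha<0$ almost surely, because the reward has a density and so $Y<1$. Consequently, if $\mathrm{Root}$ returns an endpoint through one of its first two rules, the corresponding block contributes at most zero to $\beta_t$. Otherwise the block contributes at most $(\alpha/2T)(1/\alpha)=1/(2T)$.

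\textbf{Third}, we bound the cumulative gain. Put $U_t:=S_t^\top\Sigma_t^{-1}S_t$ and $\chi_t:=z_t^\top\Sigma_{t-1}^{-1}z_t\ge0$. The Sherman--Morrison formula gives
\[
U_t-U_{t-1}=2\beta_t+\chi_t-\frac{(\beta_t+\chi_t)^2}{1+\chi_t}=\frac{2\beta_t+\chi_t-\beta_t^2}{1+\chi_t}\le\frac2T+\log(1+\chi_t).
\]
As $\det\Sigma_t=(1+\chi_t)\det\Sigma_{t-1}$, summation gives $U_T\le2+D\log(1+CT/\lambda)$. Every vector $\mu$ satisfies $2\langle\mu,S_T\rangle-\mu^\top\Sigma_T\mu\le U_T$. Taking $\mu=\eta\mu^\circ$ with $\eta=c/(2\Lambda)\le1/2$, we get
\[
2\sum_t\big(\eta G_t-\eta^2G_t^2\big)\le2\eta\sum_tG_t-\eta^2\sum_tG_t^2\le U_T+\eta^2\lambda|\mu^\circ|^2\le Ck^n\log(BT).
\]
Lemma~\ref{lem:master} now applies, with case (a) or (c) of Lemma~\ref{lem:drift}. The algorithm does not depend on the candidate, so we may take the infimum over $\cF_B$.

\textbf{Finally}, we count operations. Updating $\Sigma_t^{-1}$ and $\mu_t$ costs $O(D^2)$. One transition needs at most $|\cA|+2$ calls of $\mathrm{Root}$. The polynomials involved have Lipschitz constant at most $C|\mu_t|\le CT/\lambda$. So each call ends after at most $C\log(BT)$ bisection steps, each costing at most $CD$ operations. \qed

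\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Write $\bar\rho(Z):=-\rho(-Z)$. This functional is monotone, translation invariant and positively homogeneous. Since $p<p^*$, we have $\Gamma_p\ge1$. There is a variable $Z\ge0$ taking at most two values, with
\begin{equation}\label{eq:Z}
\E Z^p=\nu,\qquad\gamma\bar\rho(Z)\ge1 .
\end{equation}
For CVaR, take $Z=(\nu/\alpha)^{1/p}$ with probability $\alpha$, and $Z=0$ otherwise. For the expectile, let $w$ be an endpoint-valued variable attaining equality in Eq.~\ref{eq:w}, and take $Z$ proportional to $w^{p'-1}$ with $\E Z^p=\nu$. Since $u(y)\le wy$ for all $y$, we have $0=\E[u(\bar\rho(Z)-Z)]\le\E[w(\bar\rho(Z)-Z)]$. Therefore $\bar\rho(Z)\ge\E[wZ]/\E w=C_p\nu^{1/p}$. In both cases $\gamma\bar\rho(Z)\ge\Gamma_p$.

Let $\bar z:=\max Z\ge1$, and put
\[
y_0:=\Big(\frac K{2T}\Big)^{1/p},\qquad N:=\Big\lceil\frac{\log(2/y_0)}{\log(1/\gamma)}\Big\rceil,\qquad b:=\frac{1-\gamma}{\bar z}.
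\]

\textbf{One component.} Give a finite string of values of $Z$ the label $y$ equal to $y_0$ times the product of its entries. The states of a component are a special state $\star$ and the strings of length $j<N$ all of whose prefixes, including the string itself, have label below one. The empty string is the root. There are two actions, \emph{go} and \emph{reset}.
\begin{itemize}
\item \emph{Reset} pays zero and leads to the root.
\item At a string of length $j$ and label $y$, \emph{go} pays $1-\gamma$ and draws $Z$. It leads to $\star$ if $yZ\ge1$. Otherwise it leads to the root if $j+1=N$, and to the extended string if $j+1<N$.
\item At $\star$, \emph{go} pays $(1-\gamma)(1-\omega)$ for a hidden bit $\omega$, and leads to the root.
\end{itemize}
The behavior policy chooses \emph{go} with probability $1/\nu$. In evaluation, $\pi$ always chooses \emph{go}. The stationary distribution of the behavior policy does not depend on $\omega$. It satisfies Assumption~\ref{ass:data} for evaluation, and also for control when $\nu\ge2$.

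An excursion from the root lasts at most $N+1$ steps. So the pair (root, \emph{go}) has mass at least $1/(\nu(N+1))$. Along an excursion, follow the $p$-th power of the label. Stop it at the value $(yZ)^p\ge1$ on reaching $\star$, and set it to zero on any other return to the root. By Eq.~\ref{eq:Z}, this is a nonnegative supermartingale. Hence an excursion reaches $\star$ with probability at most $y_0^p$, and the stationary mass of $\star$ is at most $y_0^p$.

\textbf{The effect of the bit.} If $\omega=0$, then $\Qo(s,\text{go})=1$ for all $s$. Let $\omega=1$, and put $H:=1-V_{\Qo}\ge0$. Then $H(\star)\ge1-\gamma$, and $1-\Qo(s,\text{reset})\ge1-\gamma$ for all $s$. We claim that at a string $s$ of length $j$ and label $y$,
\[
\min\{H(s),\,1-\Qo(s,\text{go})\}\ge b\,(y-\gamma^{N-j}).
\]
We use backward induction on $j$. The successor under \emph{go} satisfies $H(s')\ge b(yZ-\gamma^{N-j-1})$. At $\star$, this holds because $byZ\le1-\gamma$. At the root, it holds because $j+1=N$ and $yZ<1$. At an extended string, it is the induction hypothesis. By Eq.~\ref{eq:Z},
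\[
1-\Qo(s,\text{go})=\gamma\bar\rho(H(s'))\ge b\big(y\gamma\bar\rho(Z)-\gamma^{N-j}\big)\ge b(y-\gamma^{N-j}).
\]
The right side is at most $1-\gamma$, so it also bounds $1-\Qo(s,\text{reset})$ from below. It therefore bounds $H(s)$ in both tasks, which proves the claim. As $\gamma^N\le y_0/2$, the bit changes $\Qo(\text{root},\text{go})$ by at least $by_0/2$.

\textbf{Many components.} Take $K$ disjoint components with independent uniform bits, and let $d$ be the uniform mixture of their stationary distributions. Let the class consist of the functions $\Qo$ for the $2^K$ bit vectors, paired with $\qo$ for CVaR.

Fix a component. With probability at least $1-Ty_0^p/K=1/2$, no sampled transition starts at its state $\star$. On that event, its bit is uniform given the data. So the expected absolute error of any estimator at its pair (root, \emph{go}) is at least $by_0/8$. Summing over components, the average over bit vectors of $\E\|\hat Q-\Qo\|_1$ is at least
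\[
\frac{b\,y_0}{8\nu(N+1)} .
\]
Since $\log(2/y_0)\le2\log(2T/K)$, the number $N+1$ is at most a constant depending on $\gamma$ times $\log(2T/K)$. Some bit vector attains at least the average, which proves the theorem. \qed

\begin{thebibliography}{99}
\bibitem[Cesa-Bianchi et~al.(2005)]{cesa2005}
Cesa-Bianchi, N., Conconi, A., and Gentile, C. (2005). A second-order perceptron algorithm. \emph{SIAM Journal on Computing}, 34(3):640--668.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesa2007}
Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352.

\bibitem[Chen et~al.(2024)]{chen2024}
Chen, Y., Du, Y., Hu, P., Wang, S., Wu, D., and Huang, L. (2024). Provably efficient iterated CVaR reinforcement learning with function approximation and human feedback. In \emph{ICLR}. arXiv:2307.02842.

\bibitem[Coache et~al.(2023)]{coache2023}
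Coache, A., Jaimungal, S., and Cartea, \'A. (2023). Conditionally elicitable dynamic risk measures for deep reinforcement learning. \emph{SIAM Journal on Financial Mathematics}, 14(4):1249--1289.

\bibitem[Du et~al.(2023)]{du2023}
Du, Y., Wang, S., and Huang, L. (2023). Provably efficient risk-sensitive reinforcement learning: Iterated CVaR and worst path. In \emph{ICLR}. arXiv:2206.02678.

\bibitem[Foster et~al.(2022)]{foster2022}
Foster, D.~J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. In \emph{COLT}.

\bibitem[Kakade and Foster(2004)]{kakade2004}
Kakade, S.~M. and Foster, D.~P. (2004). Deterministic calibration and Nash equilibrium. In \emph{COLT}.

\bibitem[K\"ose and Ruszczy\'nski(2021)]{kose2021}
K\"ose, \"U. and Ruszczy\'nski, A. (2021). Risk-averse learning by temporal difference methods with Markov risk measures. \emph{Journal of Machine Learning Research}, 22. arXiv:2003.00780.

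\bibitem[Luo and Delage(2026)]{luo2026}
Luo, Y. and Delage, E. (2026). Actor-critic algorithm for dynamic expectile and CVaR. arXiv:2605.07857.

\bibitem[Marzban et~al.(2023)]{marzban2023}
Marzban, S., Delage, E., and Li, J.~Y.-M. (2023). Deep reinforcement learning for option pricing and hedging under dynamic expectile risk measures. \emph{Quantitative Finance}, 23(10):1411--1430.

\bibitem[Mihatsch and Neuneier(2002)]{mihatsch2002}
Mihatsch, O. and Neuneier, R. (2002). Risk-sensitive reinforcement learning. \emph{Machine Learning}, 49:267--290.

\bibitem[Munos(2007)]{munos2007}
Munos, R. (2007). Performance bounds in $L_p$-norm for approximate value iteration. \emph{SIAM Journal on Control and Optimization}, 46(2):541--561.

\bibitem[Noarov and Roth(2023)]{noarov2023}
Noarov, G. and Roth, A. (2023). The statistical scope of multicalibration. In \emph{ICML}.

\bibitem[Rockafellar and Uryasev(2000)]{rockafellar2000}
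Rockafellar, R.~T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2(3):21--41.

\bibitem[Ruszczy\'nski(2010)]{ruszczynski2010}
Ruszczy\'nski, A. (2010). Risk-averse dynamic programming for Markov decision processes. \emph{Mathematical Programming}, 125(2):235--261.

\bibitem[Tamar et~al.(2014)]{tamar2014}
Tamar, A., Mannor, S., and Xu, H. (2014). Scaling up robust MDPs using function approximation. In \emph{ICML}.

\bibitem[Tamar et~al.(2015)]{tamar2015}
Tamar, A., Chow, Y., Ghavamzadeh, M., and Mannor, S. (2015). Policy gradient for coherent risk measures. In \emph{NeurIPS}.

\bibitem[Tsitsiklis and Van~Roy(1997)]{tsitsiklis1997}
Tsitsiklis, J.~N. and Van~Roy, B. (1997). An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42(5):674--690.

\bibitem[van~der Laan et~al.(2026)]{vanderlaan2026}
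van~der Laan, L., Syrgkanis, V., and Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

\bibitem[Vovk et~al.(2005)]{vovk2005}
Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. In \emph{AISTATS}.

\bibitem[Xie and Jiang(2021)]{xie2021}
Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. In \emph{ICML}.
\end{thebibliography}

\end{document}
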